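# Sharp Bounds for the Conjugate Duality Gap in Nonconvex Vector Optimization and Some Consequences for the Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the gap of the Lagrange, Fenchel and Fenchel-Lagrange dual problems with unrestricted matrix multipliers can be without convexity. Let $p$ be the number of objectives and $d$ the dimension of the perturbation variable. The data are assumed to be continuous and to satisfy a growth condition, and the objectives are positive on the feasible set. If $d<p$, then every minimal value of the primal problem lies between $z$ and $\kappa z$ for some limit $z$ of dual objective values, where $\kappa=1+\lceil (p-1)/(p-d)\rceil$. This constant is best possible, and no constant exists for $d\ge p$. For finite ground sets and locally Lipschitz objectives, the solutions at which strong duality holds are guaranteed to approximate all feasible points with factors $\alpha_1,\dots,\alpha_p$ exactly when the numbers $1/\alpha_i$ fit into $p-d$ bins of size one. Estimates for gap functions of the vector variational inequality follow.

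**Key words:** conjugate duality, duality gap, nonconvex vector optimization, matrix multiplier, bin packing, vector variational inequality

**AMS subject classification:** 49N15, 58E35, 90C26, 90C29

## 1 Introduction

Conjugate duality based on Pareto efficiency goes back to Tanino and Sawaragi (see [16] and [15]). Altangerel, Boţ and Wanka [1] applied it to three perturbations of a constrained problem and obtained a Lagrange, a Fenchel and a Fenchel-Lagrange dual problem, whose multipliers are arbitrary matrices. They also considered versions with nonnegative or vector multipliers, and they derived gap functions for the vector variational inequality. The usual sufficient conditions for strong duality rest on convexity, both in this theory and in those based on weak efficiency (see for instance [5] and [11]).

For a nonconvex scalar problem, the ratio of the primal to the dual optimal value can be arbitrarily large. The classical estimates therefore use separability and a measure of nonconvexity of the data (see [2] and [17]). In vector optimization the gap can be removed by nonlinear Lagrangians (see [12]), while linear multipliers for integer programs give bounds that need not be tight (see [6]). The closest quantitative results known to us concern weighted sums. The supported solutions of a minimization problem with $p$ positive objectives approximate all feasible points within the factor $p$, and this is best possible (see [9], [4] and, for general scalarizations, [10]). In those results no constraint is relaxed.

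In this paper we ask whether the gap of the three dual problems of [1] can be bounded in terms of the dimensions alone. Consider $p$ objectives, $n$ variables and $m$ constraints, and put $d=m$, $d=n$ and $d=n+m$ for the Lagrange, the Fenchel and the Fenchel-Lagrange dual problem, respectively. Under the continuity, growth and positivity assumptions of Definition 2.1, such a bound exists if and only if $d<p$. The worst multiplicative gap between a minimal value and the closure of the set of dual values is then exactly
$$1+\Big\lceil \frac{p-1}{p-d}\Big\rceil .$$
For instance, with one constraint and at least two objectives, the Lagrange dual problem is always accurate within the factor 2.

For finite ground sets and locally Lipschitz objectives we also determine all vectors of factors with which the solutions satisfying strong duality are guaranteed to approximate the feasible set. The best uniform factor is $\lceil p/(p-d)\rceil$. It equals the factor $p$ of weighted sums for $d=p-1$, and it equals 2 for $d\le p/2$.

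Some of the tools come from elsewhere. The sharpness proofs use a recent packing theorem of Lavi [13], which refines a rank bound of Fan and Hoffman [7]. Our use of large multipliers is a form of exact penalization: a maximum of $d+1$ linear forms can majorize a norm on $\mathbb R^d$, a fact familiar from abstract convexity (cf. [14]). The weights in the proof of Theorem 3.2 are adapted from [9] and [4].

Section 2 recalls the dual problems and the packing theorem. In Section 3 we reduce the question to the choice of a subspace of the objective space, solve this extremal problem and prove the two main theorems. Section 4 deals with multipliers of restricted sign, form or rank. The consequences for the vector variational inequality are drawn in Section 5.

## 2 Mathematical preliminaries

Throughout, $n,m,p\ge 1$ and $\|\cdot\|$ is the maximum norm. We denote by $e_1,\dots,e_p$ the unit vectors of $\mathbb R^p$ and by $e$ their sum. The relations $\le$ and $<$ between vectors hold componentwise, and $y\lneq z$ means $y\le z$, $y\ne z$. For $Y\subseteq\mathbb R^p$ let
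$$\operatorname{Min}Y=\{z\in Y\mid \text{there is no } y\in Y \text{ with } y\lneq z\}.$$
For an index set $B$ we write $y(B)=\sum_{j\in B}y_j$. For $1\le r<p$ we put
$$\kappa(p,r)=1+\Big\lceil\frac{p-1}{r}\Big\rceil .$$

Given $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $X\subseteq\mathbb R^n$, we study
$$(VO)\qquad \operatorname{Min}\{f(x)\mid x\in G\},\qquad G=\{x\in X\mid g(x)\le 0\}.$$
A solution is a point $\bar x\in G$ with $f(\bar x)\in\operatorname{Min}f(G)$. The perturbation functions of [1] are given in the following table. They equal $+\infty$ outside the indicated domains.

| Dual problem | Perturbation function | Domain | $w$ | $d$ |
|---|---|---|---|---|
| Lagrange | $\Phi_1(x,u)=f(x)$ | $x\in X,\ g(x)\le u$ | $u$ | $m$ |
| Fenchel | $\Phi_2(x,v)=f(x+v)$ | $x\in G$ | $v$ | $n$ |
| Fenchel-Lagrange | $\Phi_3(x,v,u)=f(x+v)$ | $x\in X,\ g(x)\le u$ | $(v,u)$ | $n+m$ |

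From now on $\Phi$ is any one of these functions, and $w\in\mathbb R^d$ is its perturbation variable. For $\Phi_1$ we understand $v=0$. For $V\in\mathbb R^{p\times d}$ let
$$S(V)=\{\Phi(x,w)+Vw\mid (x,w)\in\operatorname{dom}\Phi\}.$$
In terms of the conjugate map, $\operatorname{Min}S(V)=-\Phi^*(0,-V)$. The dual problem consists in finding the maximal points of the set of *dual values*
$$\mathcal D=\bigcup_{V\in\mathbb R^{p\times d}}\operatorname{Min}S(V).$$
Since $f(G)\subseteq S(V)$, no $x\in G$ and $z\in\mathcal D$ satisfy $f(x)\lneq z$. Consequently, if $\bar x\in G$ and $f(\bar x)\in\mathcal D$, then $f(\bar x)$ is optimal for both problems. In this case we say that *strong duality holds at* $\bar x$. Adding a constant vector to $f$ translates every set $S(V)$ by the same vector.

**Definition 2.1** *The problem $(VO)$ is called regular if*

(i) *$X$ is closed, $f$ and $g$ are continuous, and $G\neq\varnothing$;*

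(ii) *$f(x)>0$ for all $x\in G$;*

(iii) *there is $c>0$ such that $f(x)\ge -c(1+\|x\|)e$ on $\mathbb R^n$, and $\|x\|\le c(1+\|u\|)$ whenever $x\in X$ and $g(x)\le u$.*

Condition (iii) holds, for example, if $X$ is bounded and each $f_i$ is bounded below, convex or Lipschitz. Neither convexity nor a constraint qualification is required.

For a regular problem, $G$ is compact, $\operatorname{dom}\Phi$ is closed and contains $G\times\mathbb R^d_+$, and $\Phi$ is continuous on its domain. Moreover, there is $c'>0$ with
$$\|x\|\le c'(1+\|w\|),\qquad \Phi(x,w)\ge -c'(1+\|w\|)e\qquad\text{on }\operatorname{dom}\Phi. \tag{2.1}$$

**Definition 2.2** *Nonnegative numbers $a_1,\dots,a_p$ fit into $r$ bins if $\{1,\dots,p\}$ can be partitioned into at most $r$ classes $B$ with $a(B)\le 1$.*

The next lemma is a special case of Lavi's packing theorem. We include a proof for the convenience of the reader.

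**Lemma 2.1** *[13, cf. Corollary 3.2 and Theorem 3.3] Let $M\in\mathbb R^{q\times q}$ have nonnegative entries, row sums at most $\rho$ and rank at most $r$, where $r\ge1$. Then $\{1,\dots,q\}$ can be partitioned into at most $r$ classes $B$ with $\sum_{j\in B}M_{jj}\le\rho$.*

**Proof:** We may assume that the rank equals $r$. Write $M=CQ$, where $Q\in\mathbb R^{r\times q}$ has rank $r$ and columns $a_1,\dots,a_q$. Maximize $|\det QP|$ over the matrices $P\in\mathbb R^{q\times r}$ whose rows $s_j^T$ have $\ell_1$-norm at most one. The maximum is positive. Since the determinant of $QP=\sum_j a_js_j^T$ is affine in each $s_j$, there is a maximizer in which every $s_j$ is a signed coordinate vector. Replacing $Q$ by $(QP)^{-1}Q$ and $C$ by $CQP$, we may assume $QP=I$.

If $s_j$ is replaced by another signed coordinate vector $s$, the determinant becomes $1+(s-s_j)^Ta_j$. Maximality therefore gives $s_j^Ta_j=\|a_j\|$. Let $B_k$ be the set of those $j$ for which the nonzero entry of $s_j$ is in position $k$. Then
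$$\sum_{j\in B_k}\|a_j\|=(QP)_{kk}=1 .$$
The rows of $C=MP$ have $\ell_1$-norm at most $\rho$. Hence $M_{jj}=(Ca_j)_j\le\rho\|a_j\|$, and the assertion follows. □

## 3 The duality gap for the constrained vector optimization problem

**Large multipliers.** We first relate the dual values of large multipliers with range $L$ to the minimal points of $f(G)+L$.

Let $(VO)$ be regular, let $L\subseteq\mathbb R^p$ be a subspace of dimension $d$ with $L\cap\mathbb R^p_+=\{0\}$, and let $E\in\mathbb R^{p\times d}$ have range $L$. Every nonzero vector of $L$ has a positive component. Thus there is $\sigma>0$ with
$$\max_i (Ew)_i\ge\sigma\|w\|,\qquad \forall w\in\mathbb R^d. \tag{3.1}$$
If $N>0$ and $\Phi(x,w)+NEw\le q$, then (2.1) and (3.1) give $N\sigma\|w\|\le\|q\|+c'(1+\|w\|)$. For $N\ge 2c'/\sigma$ we conclude that
$$\Phi(x,w)+NEw\le q\quad\Longrightarrow\quad N\|w\|\le 2(\|q\|+c')/\sigma. \tag{3.2}$$
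Together with (2.1), this shows that $S(NE)\cap(q-\mathbb R^p_+)$ is compact for such $N$ and every $q\in\mathbb R^p$.

**Proposition 3.1** *Let $(VO)$ be regular and let $L\subseteq\mathbb R^p$ be a subspace of dimension $d$. Then*
$$\operatorname{Min}(f(G)+L)\subseteq\operatorname{cl}\mathcal D .$$

**Proof:** Let $z=f(x^0)+\ell$ be minimal, with $x^0\in G$ and $\ell\in L$. Minimality implies $L\cap\mathbb R^p_+=\{0\}$. Choose $E$ as above, taking $\ell$ as its first column if $\ell\ne0$. Then $\ell=Ew^0$ for some $w^0\ge0$, and
$$q_N:=\Phi(x^0,w^0/N)+\ell\in S(NE),\qquad q_N\to z\quad(N\to\infty).$$
For large $N$, let $z_N=\Phi(x_N,w_N)+NEw_N$ minimize the sum of the components over $S(NE)\cap(q_N-\mathbb R^p_+)$. Then $z_N\in\operatorname{Min}S(NE)\subseteq\mathcal D$.

By (3.2) and (2.1), the sequences $(Nw_N)$ and $(x_N)$ are bounded. Along a subsequence, $Nw_N\to w'$ and $x_N\to x'$. Since $w_N\to0$, we have $x'\in G$ and $z_N\to f(x')+Ew'\le z$. By the minimality of $z$, this limit equals $z$. □

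**Proposition 3.2** *Let $(VO)$ be regular, with $X$ finite and $f$ locally Lipschitz. Let $L$ be a subspace of dimension $d$ with $L\cap\mathbb R^p_+=\{0\}$. Suppose that $\bar x\in G$ satisfies*
$$x\in G,\ \ell\in L,\ f(x)+\ell\le f(\bar x)\quad\Longrightarrow\quad f(x)=f(\bar x). \tag{3.3}$$
*Then strong duality holds at $\bar x$.*

**Proof:** Let $E$ have range $L$. If the assertion fails, then for every $N$ there is a pair $(x_N,w_N)$ with
$$\Phi(x_N,w_N)+NEw_N\lneq f(\bar x). \tag{3.4}$$
Along a subsequence, $x_N=x'$ is constant and, by (3.2), $Nw_N\to w'$. Then $x'\in G$ and $f(x')+Ew'\le f(\bar x)$, so $f(x')=f(\bar x)$. Let $C$ be a Lipschitz constant of $f$ near $x'$. For large $N$ in the subsequence, (3.1) and (3.4) yield
$$N\sigma\|w_N\|\le\|f(x')-\Phi(x',w_N)\|\le C\|w_N\| .$$
Hence $w_N=0$ eventually, which contradicts (3.4). □

**Choice of the subspace.** The following lemma is the main step towards the upper bound. We divide all objectives but one into $r$ groups and let the remaining objective be shared by the groups. An exchange argument ensures that the shared objective is large at the relevant point, so that it can be traded against all groups at once.

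**Lemma 3.1** *Let $Y\subseteq\mathbb R^p_+$ be compact, let $\bar y\in\operatorname{Min}Y$ with $\bar y>0$, and let $1\le r<p$ and $0<\varepsilon<1$. Then there exist a subspace $L$ of codimension $r$ and $z\in\operatorname{Min}(Y+L)$ such that*
$$\frac{1-\varepsilon}{\kappa(p,r)}\,\bar y\le z\le(1+\varepsilon)\bar y .$$

**Proof:** Put $\kappa=\kappa(p,r)$. After rescaling the coordinates we have $\bar y=e$. Then every $y\in Y$ has a component which is at least 1.

A *pattern* $\pi=(i;B_1,\dots,B_r)$ consists of an index $i$ and a partition of $\{1,\dots,p\}\setminus\{i\}$ into $r$ nonempty sets with at most $\kappa-1$ elements each. Patterns exist, since $r\le p-1\le r(\kappa-1)$. We call a pair $(\pi,y)$ *admissible* if $y\in Y$ and $y(B_k)\le|B_k|$ for all $k$. The pairs $(\pi,e)$ are admissible. By compactness, the function
$$\psi(\pi,y)=\sum_{k=1}^r\max\{1-\varepsilon,\ y(B_k)\}$$
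attains its minimum over the admissible pairs.

Every minimizer satisfies $y_i\ge1$. Indeed, otherwise there are $k$ and $j\in B_k$ with $y_j\ge 1>y_i$. Exchanging the roles of $i$ and $j$ in the pattern strictly decreases the $k$-th sum, which was at least 1, and leaves the other sums and all cardinalities unchanged. The new pair is admissible and has a smaller value of $\psi$.

Fix a minimizer $(\pi,y^*)$ and put $t_k=\max\{1-\varepsilon,y^*(B_k)\}$, so that $1-\varepsilon\le t_k\le|B_k|$. If $y\in Y$ and $y(B_k)\le t_k$ for all $k$, then $(\pi,y)$ is again a minimizer, and hence $y_i\ge1$. By compactness there is therefore $\delta\in(0,\varepsilon]$ such that, with $\tau_k=t_k+\delta$,
$$y_i\ge1-\varepsilon\quad\text{for all } y\in Z:=\{y\in Y\mid y(B_k)\le\tau_k,\ k=1,\dots,r\}.$$
On the compact set $Z$ consider the continuous functions
$$\lambda_k(y)=\frac{\tau_k-y(B_k)}{y_i},\qquad 0\le\lambda_k(y)\le\frac{\tau_k}{1-\varepsilon}. \tag{3.5}$$
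Let $y^0$ maximize $\sum_k\lambda_k$ on $Z$. The maximum is positive, as comparison with $y^*$ shows. Define $W\in\mathbb R^{r\times p}$ by
$$(Wy)_k=y(B_k)+\lambda_k(y^0)\,y_i .$$
This matrix has rank $r$, nonnegative entries and no zero column, and $Wy^0=\tau:=(\tau_1,\dots,\tau_r)^T$. Let $L=\ker W$.

We claim that every $z$ with $Wz=\tau$ belongs to $\operatorname{Min}(Y+L)$. Clearly $z\in y^0+L$. Suppose that $y+\ell\lneq z$ with $y\in Y$ and $\ell\in L$. Then $Wy\lneq\tau$. This implies $y\in Z$ and $\lambda_k(y)\ge\lambda_k(y^0)$ for all $k$, with at least one strict inequality, contrary to the choice of $y^0$.

Finally, define
$$z_i=\frac{1-\varepsilon}{\kappa},\qquad z_j=\frac{\tau_k-\lambda_k(y^0)z_i}{|B_k|}\quad(j\in B_k).$$
Then $Wz=\tau$. By (3.5) we have $0\le\lambda_k(y^0)z_i\le\tau_k/\kappa$, and so for $j\in B_k$
$$\frac{1-\varepsilon}{\kappa}\le\frac{\tau_k}{\kappa}=\frac{\tau_k(1-1/\kappa)}{\kappa-1}\le z_j\le\frac{\tau_k}{|B_k|}\le1+\varepsilon .$$
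□

For the opposite estimate we use the sets
$$Y_\beta=\{e,\ \beta_1e_1,\dots,\beta_pe_p\},\qquad \beta\in(1,\infty)^p .$$
Note that $e\in\operatorname{Min}Y_\beta$.

**Lemma 3.2** *Let $1\le r<p$ and let $L\subseteq\mathbb R^p$ be a subspace of codimension at most $r$.*

(i) *If $e\in\operatorname{Min}(Y_\beta+L)$, then $1/\beta_1,\dots,1/\beta_p$ fit into $r$ bins.*

(ii) *If $\beta=he$ with $1<h<2$, then every $z\in\operatorname{Min}(Y_\beta+L)$ satisfies $\min_jz_j\le h/\kappa(p,r)$.*

**Proof:** Let $z\in\operatorname{Min}(Y_\beta+L)$. For each $j$, the affine subspace $\beta_je_j+L$ does not meet $z-\operatorname{int}\mathbb R^p_+$. Separation gives $\mu^j\in L^\perp$ with
$$\mu^j\ge0,\qquad e^T\mu^j=1,\qquad \beta_j\mu^j_j\ge z^T\mu^j. \tag{3.6}$$
The matrix $M$ with rows $(\mu^j)^T$ is nonnegative, has row sums 1 and has rank at most $r$.

(i) For $z=e$, (3.6) gives $M_{jj}\ge1/\beta_j$, and Lemma 2.1 applies.

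(ii) The set $\operatorname{Min}(Y_\beta+L)$ is invariant under translations by $L$. Since $p$ numbers greater than $1/2$ do not fit into $r$ bins, (i) shows that $z\notin e+L$. After renumbering, $z\in he_p+L$. Let $s=\min_jz_j/h$, where we may assume $s>0$. By (3.6),
$$hM_{jj}\ge z^T\mu^j=hM_{jp}\qquad\text{and}\qquad z^T\mu^j\ge hs .$$
Delete the last row and column of $M$. The resulting matrix has rank at most $r$, diagonal entries at least $s$ and row sums at most $1-s$. In the partition given by Lemma 2.1, some class has at least $\kappa(p,r)-1$ elements. Thus $(\kappa(p,r)-1)s\le1-s$, that is, $s\le1/\kappa(p,r)$. □

**A test problem.** In general, a multiplier of moderate size may do better than a large one, and dual values may come from infeasible points. We now construct one problem which rules out both effects for all three perturbation functions.

Let $\beta\in(1,\infty)^p$, $h=\max_j\beta_j$ and $R>1$. Let $X$ consist of points $x^0,x^1,\dots,x^{p+m},x^*\in\mathbb R^n$ with mutual distances greater than $2R$. For $\|v\|\le R$ put
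$$\begin{aligned}
f(x^0+v)&=e, & f(x^j+v)&=\beta_je_j\quad(j=1,\dots,p),\\
f(x^*+v)&=h\max\{1-\|v\|,0\}\,e,\qquad & f(x^{p+j}+v)&=0\quad(j=1,\dots,m).
\end{aligned}$$
Extend $f$ to a nonnegative Lipschitz function on $\mathbb R^n$. Let $g$ be continuous with $g_j(x^{p+j})=1$ and $g_j(x)=-R$ for all other $x\in X$, $j=1,\dots,m$. We denote this problem by $(T_{\beta,R})$.

Its feasible set is $G=\{x^0,\dots,x^p,x^*\}$, and $x^0$ is a solution. The problem becomes regular when $\delta e$ is added to $f$, for any $\delta>0$. We need three properties.

(a) $\Phi\ge0$.

(b) $Y_\beta+Vw\subseteq S(V)$ whenever $\|w\|\le R$.

(c) If $\|w\|=1$, then $Vw\in S(V)$ or $-Vw\in S(V)$.

The first two are immediate. For (c), if $\|v\|=1$, then $\Phi(x^*,w)=0$. Otherwise, after replacing $w$ by $-w$ if necessary, $u_j=1$ for some $j$, and then $\Phi(x^{p+j},w)=0$.

**Lemma 3.3** *For the problem $(T_{\beta,R})$, let $z\in\operatorname{Min}S(V)$ with $z>(h/R)e$, and let $L$ be the range of $V$. Then*

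(i) *$Vw\le0$ implies $w=0$; in particular, $\dim L=d<p$;*

(ii) *$z\in\operatorname{Min}(Y_\beta+L)$.*

**Proof:**

(i) Choose $b\in[1,R)$ with $bz\ge he$. The set $U=\{w\mid Vw<z\}$ is convex and contains 0. Suppose that it contains a point $w$ with $\|w\|=b$. By (b), the relation $\beta_je_j+Vw<z$ is impossible, and it can fail only in the $j$-th component. Therefore
$$(Vw)_j\ge z_j-\beta_j>-h\ge-bz_j,\qquad j=1,\dots,p .$$
Hence $-w/b\in U$. Also $w/b\in U$ by convexity. In view of (c), this contradicts the minimality of $z$. So all points of $U$ have norm less than $b$. If $Vw\le z$, then $tw\in U$ for $0\le t<1$. Thus
$$Vw\le z\quad\Longrightarrow\quad\|w\|\le b<R. \tag{3.7}$$
If $Vw\le0$, then (3.7) applies to all positive multiples of $w$, so $w=0$.

(ii) If $y+Vw\lneq z$ with $y\in Y_\beta$, then $\|w\|<R$ by (3.7), and (b) contradicts the minimality of $z$. It remains to show that $z\in Y_\beta+L$.

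Write $z=\Phi(x,w)+Vw$. By (a) and (3.7), $\|w\|<R$. By (i), $z\notin L$, so $\Phi(x,w)\ne0$. Hence either $\Phi(x,w)\in Y_\beta$, as required, or $x=x^*$ and $\|v\|<1$.

To exclude the second case, note that $p\ge2$ by (i). Since $z>0$ is not dominated by $\beta_je_j\in S(V)$, we have $z_j<\beta_j\le h$ for all $j$. For small $\eta>0$ the set $S(V)$ would then contain
$$\Phi(x^*,(1+\eta)w)+(1+\eta)Vw=z+\eta(z-he)<z,$$
which is impossible. □

**The size of the gap.** We can now answer the question of the introduction. Recall that $d=m$, $n$ or $n+m$, according to the dual problem considered.

**Theorem 3.1** *Let $n,m,p$ and one of the three dual problems be fixed.*

(i) *Let $d<p$. For every regular problem $(VO)$ and every solution $\bar x$ there is $z\in\operatorname{cl}\mathcal D$ with*
$$z\le f(\bar x)\le\Big(1+\Big\lceil\frac{p-1}{p-d}\Big\rceil\Big)z .$$

(ii) *Let $\alpha\ge1$, and assume that either $d\ge p$, or $d<p$ and $\alpha<\kappa(p,p-d)$. Then there is a regular problem, with $X$ finite and $f$ Lipschitz, having a solution $\bar x$ such that no $z\in\operatorname{cl}\mathcal D$ satisfies $f(\bar x)\le\alpha z$.*

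**Proof:**

(i) Apply Lemma 3.1 with $Y=f(G)$, $\bar y=f(\bar x)$ and $r=p-d$. By Proposition 3.1, the resulting points belong to $\operatorname{cl}\mathcal D$. They remain bounded as $\varepsilon\downarrow0$, and any accumulation point has the required property.

(ii) Consider $(T_{\beta,R})$ with $\beta=he$, $1<h<2$, and $R=2\alpha$. If $d\ge p$, Lemma 3.3(i) shows that every dual value satisfies $\min_jz_j\le h/R$. If $d<p$, choose $h$ so close to 1 that $h/\kappa(p,p-d)<1/\alpha$. By Lemma 3.3 and Lemma 3.2(ii), every dual value satisfies
$$\min_jz_j\le\max\{h/R,\ h/\kappa(p,p-d)\}.$$
In both cases there is $s<1/\alpha$ with $\min_jz_j\le s$ on $\operatorname{cl}\mathcal D$. Add $\delta e$ to $f$, where $\delta>0$ and $s+\delta<1/\alpha$, and take $\bar x=x^0$. □

**Remark 3.1** For $d<p$, the constant equals 2 if $d=1$, equals 3 if $2\le d\le(p+1)/2$, and equals $p$ if $d=p-1$. Scalar optimization always falls under the case $d\ge p$.

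Our second theorem describes how well the feasible set is represented by the solutions at which there is no gap at all.

**Theorem 3.2** *Let $n,m,p$ and one of the three dual problems be fixed, and let $\alpha_1,\dots,\alpha_p\ge1$. The following assertions are equivalent.*

(i) *$d<p$, and $1/\alpha_1,\dots,1/\alpha_p$ fit into $p-d$ bins.*

(ii) *For every regular problem with $X$ finite and $f$ locally Lipschitz, and for every $x\in G$, there is $\bar x\in G$ at which strong duality holds and which satisfies $f_i(\bar x)\le\alpha_if_i(x)$, $i=1,\dots,p$.*

*In particular, for $d<p$ the least uniform factor in* (ii) *is $\lceil p/(p-d)\rceil$.*

**Proof:** Assume (i). By splitting classes, we obtain a partition into exactly $p-d$ nonempty sets $B_k$ with $\sum_{i\in B_k}1/\alpha_i\le1$. For $\mu\in\operatorname{int}\mathbb R^p_+$ define $W_\mu$ by $(W_\mu y)_k=\sum_{i\in B_k}\mu_iy_i$. Fix $x\in G$. For the weights $\mu_i=1/(\alpha_if_i(x))$, all components of $W_\mu f(x)$ are at most 1. Therefore
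$$y\in f(G),\ W_\mu y\le W_\mu f(x)\quad\Longrightarrow\quad y_i\le\alpha_if_i(x),\ i=1,\dots,p. \tag{3.8}$$
Since $f(G)$ is finite and the failure of $W_\mu y\le W_\mu f(x)$ is an open condition on $\mu$, (3.8) persists under small changes of $\mu$. So we may assume in addition that $y\mapsto\mu^Ty$ is injective on $f(G)$.

Among the points $y\in f(G)$ with $W_\mu y\le W_\mu f(x)$, let $f(\bar x)$, $\bar x\in G$, minimize $\mu^Ty$. The subspace $L=\ker W_\mu$ has dimension $d$ and meets $\mathbb R^p_+$ only at 0. If $y\in f(G)$, $\ell\in L$ and $y+\ell\le f(\bar x)$, then $W_\mu y\le W_\mu f(\bar x)\le W_\mu f(x)$. Summing the components gives $\mu^Ty\le\mu^Tf(\bar x)$, whence $y=f(\bar x)$. Thus (3.3) holds, and (ii) follows from Proposition 3.2 and (3.8).

Assume (ii). Consider $(T_{\beta,R})$ with $\beta_j>\alpha_j$ for all $j$ and $R>h$. Add $\delta e$ to $f$, with $\delta>0$ so small that $\beta_j+\delta>\alpha_j(1+\delta)$ for all $j$. For $x=x^0$, the only feasible point satisfying the inequalities in (ii) is $x^0$ itself. Translating back, we see that $e$ is a dual value of $(T_{\beta,R})$. By Lemma 3.3 and Lemma 3.2(i), $d<p$ and the numbers $1/\beta_j$ fit into $p-d$ bins. As there are only finitely many partitions, letting $\beta_j\downarrow\alpha_j$ gives (i). □

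**Remark 3.2** If $d\le p/2$, one can take the factor 1 for any prescribed $p-2d$ objectives and the factor 2 for the others. The uniform constants of Theorems 3.1 and 3.2 coincide if $p-d$ divides $p-1$. Otherwise the first exceeds the second by one.

**Remark 3.3** The Lagrange dual problem depends only on the values of $f$ and $g$ on $X$. In the test problem we may thus identify $X$ with the unit vectors of $\mathbb R^{p+m+2}$ and extend $f$ and $g$ linearly. For Lagrange duality, both theorems are therefore sharp already for linear 0-1 programs.

**Corollary 3.1** *Let $X$ be finite, let the values of $f$ and $g$ on $X$ be given as a table of rational numbers, and let $p$ be part of the input. It is NP-hard to decide whether strong Lagrange duality holds at a given solution, even if $m=p-2$.*

**Proof:** We use the partition problem (see [8]). Let $a_1,\dots,a_p$, $p\ge3$, be positive integers with even sum $2C$ and $a_j\le C$. Put $\alpha_j=C/a_j$, $\beta_j=(C+\frac12)/a_j$ and $R=h+1$. By integrality, the numbers $1/\beta_j$ fit into two bins if and only if the numbers $1/\alpha_j$ do. This happens exactly when the $a_j$ can be split into two parts of equal sum.

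By Theorem 3.2 and the second part of its proof, if the $1/\alpha_j$ fit into two bins, then $e$ is a dual value of $(T_{\beta,R})$. Conversely, if $e$ is a dual value, then the $1/\beta_j$ fit into two bins. □

## 4 Special cases

**Nonnegative and vector multipliers.** Five further dual problems appear in [1]. In $(\widetilde D_L^{VO})$ and $(\widetilde D_{FL}^{VO})$, the part $\Lambda$ of $V$ acting on $u$ is nonnegative. The term $\Lambda(u-g(x))$ is omitted there, which does not change the minimal points. In $(\widehat D_L^{VO})$, $(\widehat D_F^{VO})$ and $(\widehat D_{FL}^{VO})$, all rows of $V$ are equal. The values of these five problems therefore belong to
$$\mathcal D^+=\bigcup\big\{\operatorname{Min}S(V)\ \big|\ \text{some column of } V \text{ lies in }\mathbb R^p_+\cup(-\mathbb R^p_+)\big\}.$$
For them there is no counterpart of Theorem 3.1(i).

**Proposition 4.1** *For all $n,m,p$ and every $\alpha\ge1$ there is a regular problem having a solution $\bar x$ such that no $z\in\operatorname{cl}\mathcal D^+$ satisfies $f(\bar x)\le\alpha z$.*

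**Proof:** For $(T_{\beta,R})$, Lemma 3.3(i) gives $\min_jz_j\le h/R$ on $\operatorname{cl}\mathcal D^+$. Take $R>\alpha h$, add a sufficiently small positive multiple of $e$ to $f$, and let $\bar x=x^0$. □

**Example 4.1** Let $p=2$, $n=m=1$, $R>0$, $X=\{-R,1\}$, $g(x)=x$ and $f(x)=\frac{1-x}{1+R}\,e$. The only feasible point is $\bar x=-R$, with $f(\bar x)=e$. For $\Lambda\ge0$, the Lagrange dual values are the minimal points of $\{e-R\Lambda,\ \Lambda\}$. If one of these two vectors exceeds $e/(1+R)$ in both components, then the other one dominates it. So each of these dual values has a component which is at most $1/(1+R)$. For $V=(2,-2)^T$, on the other hand,
$$S(V)=\{e+uV\mid u\ge-R\}\cup\{uV\mid u\ge1\},$$
and $e$ is a minimal point of this set. Thus a multiplier with mixed signs closes the gap.

**Fenchel multipliers of bounded rank.** For a linear objective function and a compact feasible set, strong Fenchel duality holds at every solution (see [1, Proposition 3.2]). The multiplier used there may have rank $p$, whereas multipliers with equal rows have rank at most one. The lemmas of Section 3 also give the loss caused by a bound on the rank. For $\Phi=\Phi_2$ let
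$$\mathcal D^r=\bigcup_{\operatorname{rank}V\le r}\operatorname{Min}S(V).$$

**Proposition 4.2** *Let $1\le r<p$, let $G$ be compact, and let $f(x)=Ax+a$ be positive on $G$. For every solution $\bar x$ there is $z\in\operatorname{cl}\mathcal D^r$ with*
$$z\le f(\bar x)\le\kappa(p,r)\,z .$$
*The constant cannot be decreased, already for $n=p$.*

**Proof:** Here $S(V)=f(G)+\operatorname{range}(A+V)$. Take $L$ and $z$ from Lemma 3.1, applied to $Y=f(G)$ and $\bar y=f(\bar x)$, and write $z=y+\ell$ with $y\in f(G)$ and $\ell\in L$. The preimage $A^{-1}(L)$ has codimension at most $r$. It thus contains a subspace $H\ne\mathbb R^n$ of codimension at most $r$ in $\mathbb R^n$. Extend the restriction of $A$ to $H$ to a linear map $\widetilde A:\mathbb R^n\to L$ whose range contains $\ell$.

The matrix $V=\widetilde A-A$ vanishes on $H$, so its rank is at most $r$. Moreover, $z\in S(V)\subseteq f(G)+L$, and hence $z\in\operatorname{Min}S(V)$. Letting $\varepsilon\downarrow0$ proves the estimate.

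For the last assertion take $A=I$, $a=\delta e$, $G=Y_{he}$ and $\bar x=e$, with $\delta>0$ and $1<h<2$. If $\operatorname{rank}V\le r$, the range of $I+V$ contains $\ker V$ and thus has codimension at most $r$. By Lemma 3.2(ii),
$$\min_jz_j\le h/\kappa(p,r)+\delta,\qquad\forall z\in\operatorname{cl}\mathcal D^r. \tag{4.1}$$
It remains to let $h\downarrow1$ and $\delta\downarrow0$. □

## 5 Applications to the vector variational inequality

For $F:\mathbb R^n\to\mathbb R^{n\times p}$ and $K\subseteq\mathbb R^n$, a point $x\in K$ solves $(VVI)$ if no $y\in K$ satisfies $F(x)^T(y-x)\lneq0$. Equivalently, $x$ is a solution to
$$(P;x)\qquad\operatorname{Min}\{F(x)^T(y-x)\mid y\in K\}.$$
The maps $\gamma_L$, $\gamma_F$ and $\gamma_{FL}$ of [1] assign to $x$ the set $-\mathcal D$ for the respective dual problem of $(P;x)$. For $\gamma_L$ and $\gamma_{FL}$ one takes $X=\mathbb R^n$ and $K=\{y\mid g(y)\le0\}$. Under stability assumptions these maps are gap functions, so their values contain 0 exactly at the solutions (see [1, Theorems 5.1 and 5.2]).

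We estimate how far from 0 their values at a solution can be when stability is not assumed. For compact $K$, let $\theta(x)\in\mathbb R^p_+$ be given by
$$\theta_i(x)=\max_{y\in K}\big(F(x)^T(x-y)\big)_i,\qquad i=1,\dots,p .$$
These are Auslender's gap functions (cf. [3]) for the columns of $F$. We denote by $\gamma_F^r(x)=-\mathcal D^r$ the part of $\gamma_F(x)$ generated by multipliers of rank at most $r$.

**Theorem 5.1** *Let $x$ be a solution to $(VVI)$.*

(i) *Let $K=\{y\in\mathbb R^n\mid g(y)\le0\}$ with $g$ continuous and $m<p$. Assume that for some $c>0$, $g(y)\le u$ implies $\|y\|\le c(1+\|u\|)$. Then there is $\xi\in\operatorname{cl}\gamma_L(x)\subseteq\operatorname{cl}\gamma_{FL}(x)$ with*
$$0\le\xi\le\Big(1-\frac1{\kappa(p,p-m)}\Big)\theta(x).$$

(ii) *Let $K$ be compact and $1\le r<p$. Then there is $\xi\in\operatorname{cl}\gamma_F^r(x)$ with*
$$0\le\xi\le\Big(1-\frac1{\kappa(p,r)}\Big)\theta(x),$$
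*and this coefficient cannot be decreased in general.*

**Proof:**

(i) Let $\delta>0$ and $a=\theta(x)+\delta e$. The problem with objective function $f(y)=F(x)^T(y-x)+a$ is regular, and $x$ is a solution with $f(x)=a$. If $z$ is given by Theorem 3.1(i), then $\xi=a-z$ belongs to $\operatorname{cl}\gamma_L(x)$ and satisfies
$$0\le\xi\le\big(1-1/\kappa(p,p-m)\big)a .$$
An accumulation point for $\delta\downarrow0$ has the required property. The inclusion $\gamma_L(x)\subseteq\gamma_{FL}(x)$ holds because the Fenchel-Lagrange multiplier $(-F(x)^T,\Lambda)$ generates the same set $S$ as the Lagrange multiplier $\Lambda$.

(ii) The estimate follows in the same way from Proposition 4.2. Now let $F\equiv I$, $K=Y_{he}$ with $1<h<2$, and $x=e$. Then $\theta(x)=e$, and the argument leading to (4.1) gives
$$\max_j\xi_j\ge1-h/\kappa(p,r),\qquad\forall\xi\in\operatorname{cl}\gamma_F^r(x). \tag{5.1}$$
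Letting $h\downarrow1$ shows that the coefficient is best possible. □

**Remark 5.1** For one constraint and $p\ge2$, part (i) gives $0\le\xi\le\theta(x)/2$. We do not claim that the coefficient in (i) is best possible, since the problems $(P;x)$ form a smaller class than the one in Theorem 3.1.

**Remark 5.2** The right-hand side of (5.1) is positive. Hence, for $r<p$, the map $\gamma_F^r$ need not be a gap function, even on a finite set $K$. The map $\widetilde\gamma_F^{VVI}$ of [1, Section 5.2] is generated by multipliers of rank at most one, and the minimal set of a finite set is externally stable. The example therefore also shows that [1, Theorem 5.3] needs an assumption beyond external stability.

## References

[1] Altangerel, L.; Boţ, R.I.; Wanka, G., *Conjugate duality in vector optimization and some applications to the vector variational inequality,* Preprint 2006-4, Faculty of Mathematics, Chemnitz University of Technology, 2006.

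[2] Aubin, J.-P.; Ekeland, I., *Estimates of the duality gap in nonconvex optimization,* Mathematics of Operations Research 1, 225-245, 1976.

[3] Auslender, A., *Optimisation: Méthodes numériques,* Masson, Paris, 1976.

[4] Bazgan, C.; Ruzika, S.; Thielen, C.; Vanderpooten, D., *The power of the weighted sum scalarization for approximating multiobjective optimization problems,* arXiv:1908.01181, 2019.

[5] Dinh, N.; Long, D.H., *A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality,* arXiv:2105.14312, 2021.

[6] Dunbar, A.; Sinha, S.; Schaefer, A.J., *Relaxations and duality for multiobjective integer programming,* Mathematical Programming 207, 577-616, 2024.

[7] Fan, K.; Hoffman, A.J., *Lower bounds for the rank and location of the eigenvalues of a matrix,* National Bureau of Standards Applied Mathematics Series 39, 117-130, 1954.

[8] Garey, M.R.; Johnson, D.S., *Computers and intractability,* Freeman, San Francisco, 1979.

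[9] Glaßer, C.; Reitwießner, C.; Schmitz, H.; Witek, M., *Approximability and hardness in multi-objective optimization,* Lecture Notes in Computer Science 6158, Springer, 180-189, 2010.

[10] Helfrich, S.; Herzel, A.; Ruzika, S.; Thielen, C., *Using scalarizations for the approximation of multiobjective optimization problems: towards a general theory,* arXiv:2305.15173, 2023.

[11] Hernández, E.; Löhne, A.; Rodríguez-Marín, L.; Tammer, C., *Lagrange duality, stability and subdifferentials in vector optimization,* arXiv:1211.0419, 2012.

[12] Huang, X.X.; Yang, X.Q., *Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization,* SIAM Journal on Optimization 13, 675-692, 2002.

[13] Lavi, Y., *Vector packing and sharp bounds for matrices of bounded rank,* arXiv:2612.02539, 2026.

[14] Rubinov, A., *Abstract convexity and global optimization,* Kluwer Academic Publishers, Dordrecht, 2000.

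[15] Sawaragi, Y.; Nakayama, H.; Tanino, T., *Theory of multiobjective optimization,* Academic Press, Orlando, 1985.

[16] Tanino, T.; Sawaragi, Y., *Conjugate maps and duality in multiobjective optimization,* Journal of Optimization Theory and Applications 31, 473-499, 1980.

[17] Udell, M.; Boyd, S., *Bounding duality gap for separable problems with linear constraints,* arXiv:1410.4158, 2014.
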